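\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\vspace{2ex}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{LARGE DEVIATIONS OF RANDOM MATRIX ENSEMBLES INDUCED BY LACUNARY SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. For two lacunary sequences and a Riemann integrable periodic function $f$ with unit variance and vanishing marginals we consider L\"obbe's ensemble
\begin{equation*}
X_N=N^{-1/2}\big(f(M_{i+j,1}x_1,M_{|i-j|,2}x_2)\big)_{1\leq i,j\leq N}
\end{equation*}
and ask how unlikely a departure from semicircular behaviour can be. In every such ensemble an eigenvalue beyond a fixed $t>2$ has probability at least $\exp(-C\sqrt N)$, and a fixed excess in a moment of even order $K\geq4$ has probability at least $\exp(-CN^{1/2+1/K})$. These speeds are the square roots of those for Gaussian Wigner matrices. They are attained if both sequences are superlacunary and $f$ is a trigonometric polynomial. For such sequences and $f=2\cos(2\pi x_1)\cos(2\pi x_2)$ we find the exact rates: $(t+\sqrt{t^2-4})/2$ for the largest eigenvalue, and $(\delta/2)^{1/K}$ for an excess $\delta$ in the $K$th moment, $K\geq3$. The same rates hold for the entrywise product of independent Hankel and Toeplitz matrices of random signs. For the above $f$ and the sequence $2^n$ the first formula fails when $t\geq5$.
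\end{abstract}

\section{Introduction}

\subsection*{Lacunary sequences}

A sequence $(M_n)_{n\geq0}$ of positive integers is called lacunary if
\begin{equation}\label{gap}
M_{n+1}\geq qM_n
\end{equation}
for all $n$ and some $q>1$, and superlacunary if in addition $M_{n+1}/M_n\to\infty$. Let $x$ be uniformly distributed on $[0,1)$. By a theorem of Salem and Zygmund \cite{SZ} the sums $\sum_{n\leq N}\cos(2\pi M_nx)$ obey the Central Limit Theorem for every lacunary sequence. For other periodic functions the arithmetic of the sequence matters, see Aistleitner and Berkes \cite{AB}.

On the scale of large deviations it matters even for the cosine. Aistleitner, Gantert, Kabluchko, Prochno and Ramanan \cite{AGKPR} proved that superlacunary cosine sums have the same speed and rate function as sums of independent copies of $\cos(2\pi x)$. For $M_n=2^n$ the rate function changes, but the speed does not. We shall see that for matrices built from lacunary systems already the speed differs from that for independent entries, however large the gaps are.

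\subsection*{Random matrix ensembles}

Write $\tr=N^{-1}\Tr$, let $\lambda_1$ denote the largest eigenvalue, and let $m_K$ be the $K$th moment of the semicircle law on $[-2,2]$. For a normalized Wigner matrix $W_N$ with Gaussian entries or random signs, the event $\lambda_1(W_N)\geq t>2$ has probability $\exp(-\Theta(N))$, see Guionnet and Husson \cite{GH}. For $K\geq3$ Augeri \cite{A18} showed in the Gaussian case that $\tr W_N^K\geq m_K+\delta$ has probability $\exp(-\Theta(N^{1+2/K}))$.

We call $f:\R^2\to\R$ \emph{admissible} if it is $\mathbb Z^2$-periodic and Riemann integrable, if $\int_{[0,1)^2}f^2=1$, and if its integral over either variable vanishes. Functions of finite variation in the sense of Hardy and Krause are Riemann integrable. Given two lacunary sequences and a uniform point $(x_1,x_2)\in[0,1)^2$, L\"obbe \cite{L} introduced
\begin{equation}\label{ens}
X_N=\frac1{\sqrt N}\big(f(M_{i+j,1}x_1,M_{|i-j|,2}x_2)\big)_{1\leq i,j\leq N}.
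\end{equation}
He proved $\E\tr X_N^K\to m_K$ for admissible $f$ of finite variation with convergent Fourier series, under a Diophantine condition which every superlacunary sequence satisfies. The counterpart of (\ref{ens}) with independent inputs is the entrywise product of a random Hankel and a random Toeplitz matrix. Its semicircle law is due to Bose and Mukherjee \cite{BM}.

We ask how far the convergence in mean can be strengthened to a bound on the measure of the exceptional points $(x_1,x_2)$. We know of no earlier result giving the speed of large deviations of the moments or of $\lambda_1$ in either model.

\subsection*{Main results}

The first theorem sets a limit which no choice of the sequences or of $f$ can overcome.

\begin{theorem}\label{T1}
Let both sequences satisfy (\ref{gap}) and let $f$ be admissible. There are $c,C>0$, depending only on $q$ and $f$, such that
\begin{equation}\label{low}
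\PP(\lambda_1(X_N)\geq t)\geq\exp(-Ct\sqrt N)\quad\textnormal{for }1\leq t\leq c\sqrt N.
\end{equation}
In particular, for even $K\geq4$, $\delta>0$ and large $N$,
\begin{equation*}
\PP(\tr X_N^K\geq m_K+\delta)\geq\exp\big(-C(m_K+\delta)^{1/K}N^{1/2+1/K}\big).
\end{equation*}
If the Fourier series of $f$ converges absolutely, then also $\PP(\lambda_1(X_N)\geq t)\leq\exp(-ct\sqrt N)$ for all $t\geq C$.
\end{theorem}

Our main result shows that these speeds are attained at every level beyond the typical one. Put
\begin{equation*}
I(t)=\frac{t+\sqrt{t^2-4}}2,\qquad t>2.
\end{equation*}

\begin{theorem}\label{T2}
Let both sequences be superlacunary. Let $f$ be an admissible trigonometric polynomial of degree at most $G$ in each variable, and let $\beta$ be the norm of the integral operator on $L^2[0,1)$ with kernel $f$. Then for fixed $t>2$, $\delta>0$ and integers $K\geq3$,
\begin{align}
\frac{I(t)}{G\beta}-o(1)&\leq-\frac{\log\PP(\lambda_1(X_N)\geq t)}{\sqrt N}\leq\frac{I(t)}{\beta}+o(1),\label{eig}\\
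\frac{(\delta/2)^{1/K}}{G\beta}-o(1)&\leq-\frac{\log\PP(\tr X_N^K\geq m_K+\delta)}{N^{1/2+1/K}}\leq\frac{(\delta/2)^{1/K}}{\beta}+o(1).\label{mom}
\end{align}
The bounds (\ref{mom}) also hold for the event $|\tr X_N^K-m_K|\geq\delta$. For $G=1$ the two sides agree and give the exact limits.
\end{theorem}

For $G\geq2$ we determine the speeds but not the exact constants. We deduce Theorem \ref{T2} from its version for independent inputs.

\begin{theorem}\label{T3}
Let $\xi$ be a bounded centred random vector in $\R^D$ with identity covariance and $\E e^{\langle y,\xi\rangle}\leq e^{G|y|^2/2}$ for all $y\in\R^D$. Let $u_s,v_d$ be independent copies of $\xi$. Let $F$ be a real $D\times D$ matrix of Hilbert--Schmidt norm $1$ and operator norm $\beta$. Then the conclusions of Theorem \ref{T2} hold for
\begin{equation*}
Y_N=N^{-1/2}\big(\langle u_{i+j},Fv_{|i-j|}\rangle\big)_{1\leq i,j\leq N}.
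\end{equation*}
\end{theorem}

The same speeds, and rate functions of the same shape, occur for Wigner matrices with exponential tails \cite{A16,A18}. There a few huge entries cause the deviation. Our entries are bounded, and the cause is the pattern $(i+j,|i-j|)$. Since
\begin{equation*}
e^{-(i+j)^2/2n^2}e^{-(i-j)^2/2n^2}=e^{-i^2/n^2}e^{-j^2/n^2},
\end{equation*}
a slight bias of Gaussian shape in both input sequences adds a matrix of low rank. Placing the bias on even indices gives two large eigenvalues at the price of one, which explains the factor $2$ in (\ref{mom}). Most of the work is to show that nothing is cheaper.

We borrow several techniques. Splitting a deviation into a typical part and a shift is the approach of Borell and Ledoux to Wiener chaos, used for traces in \cite{A18}. Covering the shifts by a small net comes from the theory of nonlinear large deviations \cite{CD,A20}. Lemma \ref{width} uses the Kikuchi matrix method \cite{WEM,BG,AGKM}. Lemma \ref{fock} uses creation and annihilation operators on functions of low degree, compare \cite{BKM,BKNPW}. The outlier location $\theta+1/\theta$ found there is well known for deformed Wigner matrices \cite{FP}. Couplings like that of Lemma \ref{couple} go back to Hawkes \cite{H}.

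\section{Preliminaries}

Constants $c,C>0$ do not depend on $N$, and $|\cdot|$ is the Euclidean norm. For an $N\times N$ matrix let $\|A\|_p=(\tr|A|^p)^{1/p}$, and let $\|A\|_\infty$ be the operator norm. For $2\leq p\leq\infty$ we have
\begin{equation}\label{interp}
\|A\|_p\leq\|A\|_2^{2/p}\|A\|_\infty^{1-2/p}.
\end{equation}
We always write
\begin{equation*}
r=N^{1/2+1/p}.
\end{equation*}
The largest eigenvalue corresponds to $p=\infty$ and the $K$th moment to $p=K$. By $\sigma=(\sigma_s)$ we denote independent uniform signs. We use three classical facts, in which $L$ is any seminorm on $\R^n$.
\begin{itemize}
\item[(T)] Let $u$ consist of independent vectors $u_s\in\R^D$ of uniformly bounded length. If a closed convex set $\mathcal C$ has $\PP(u\in\mathcal C)\geq1/2$, then $\PP(\operatorname{dist}(u,\mathcal C)>t)\leq2e^{-ct^2}$, where $c$ depends only on the bound. This is the usual consequence of Talagrand's convex distance inequality \cite[Theorem 4.1.1]{T}.
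\item[(S)] The Euclidean ball of radius $\varrho$ contains an $\eta$-net for $L$ with at most $\exp(C(\varrho\,\E L(g)/\eta)^2)$ points, where $g$ is standard Gaussian. This is the dual Sudakov inequality \cite[Section 3.3]{LT}.
\item[(C)] For independent centred real $u_s$ we have $\E L(u)\leq2\,\E\max_s|u_s|\cdot\E L(\sigma)$, by symmetrization and contraction \cite[Chapters 4 and 6]{LT}.
\end{itemize}

For a real random sequence $a$ we write $a\prec\kappa$ if $\E\Phi(a)\leq\E\Phi(\kappa\sigma)$ for every convex function $\Phi$ of finitely many coordinates. By convexity, $a\prec\kappa$ and $a'\prec\kappa'$ imply $a+a'\prec\kappa+\kappa'$. Martingale differences bounded by $\kappa$ satisfy $a\prec\kappa$, as one sees by replacing them with $\kappa\sigma_s$ one at a time, beginning with the last.

\begin{lemma}\label{couple}
Let $(M_n)$ satisfy (\ref{gap}). On a suitable probability space there are a uniform variable $x$ and independent uniform variables $U_0,U_1,\ldots$ in $\R/\mathbb Z$ with $M_nx-U_n\in[0,1/(q-1)]$ modulo $1$. Moreover, for every Lipschitz function $g$ on $\R/\mathbb Z$ with mean zero and every $n_0$,
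\begin{equation*}
\big((g(M_nx)-g(U_n))\mathbf 1_{n\geq n_0}\big)_n\prec C\sup_{n\geq n_0}\frac{M_n}{M_{n+1}},\qquad(g(M_nx))_n\prec C,
\end{equation*}
where $C$ depends only on $q$ and $g$.
\end{lemma}

\textit{Proof.} Let $\zeta,\zeta_0,\zeta_1,\ldots$ be independent and uniform on $[0,1)$, and let $\mathcal F_n$ be generated by $\zeta,\zeta_0,\ldots,\zeta_n$. Put
\begin{equation*}
x^{(n)}=\zeta+\sum_{k\leq n}\zeta_k/M_k,\qquad x=\lim_n x^{(n)},\qquad U_n=M_nx^{(n)}=M_nx^{(n-1)}+\zeta_n.
\end{equation*}
Modulo $1$ these variables have the required laws, and $0\leq M_nx-U_n\leq1/(q-1)$.

Let $e_n=g(M_nx)-g(U_n)$ and $\kappa_n=M_n/M_{n+1}$. Averaging over $\zeta_n$ gives $\E[e_n|\mathcal F_{n-1}]=0$. Hence $e_n=\sum_{k\geq0}e_{n,k}$ with $e_{n,k}=\E[e_n|\mathcal F_{n+k}]-\E[e_n|\mathcal F_{n+k-1}]$. From $M_n|x-x^{(n+k)}|\leq C\kappa_nq^{-k}$ we get $|e_{n,k}|\leq C\kappa_nq^{-k}$. For fixed $k$ the $e_{n,k}$ are martingale differences in $n$. Summing over $k$ proves the first relation, and adding the independent variables $g(U_n)$ proves the second.\eop

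Let $F$ be as in Theorem \ref{T3}. For $\R^D$-valued sequences $a=(a_s)_{2\leq s\leq2N}$ and $b=(b_d)_{0\leq d<N}$ put
\begin{equation*}
T(a,b)=N^{-1/2}\big(\langle a_{i+j},Fb_{|i-j|}\rangle\big)_{1\leq i,j\leq N}.
\end{equation*}
We write $T_0$ in the scalar case $D=1$, $F=1$. Taking coordinates along the singular vectors of $F$ gives
\begin{equation}\label{svd}
T(a,b)=\sum_{k=1}^D\beta_kT_0(a^k,b^k),\qquad0\leq\beta_k\leq\beta\leq1.
\end{equation}
The next inequality is the source of the constants in our theorems.

\begin{lemma}\label{sharp}
For $2\leq p\leq\infty$ we have $\|T(a,b)\|_p\leq2^{1/p}\beta|a||b|/r$.
\end{lemma}

\textit{Proof.} By (\ref{svd}), the Cauchy--Schwarz inequality and (\ref{interp}) it suffices to treat $T_0$ and $p\in\{2,\infty\}$. A pair $(i+j,|i-j|)$ comes from at most two positions $(i,j)$, which settles $p=2$.

For $p=\infty$ we show that $(a_{i+j}b_{|i-j|})_{i,j\in J}$ has norm at most $|a||b|$ for every interval $J$ of integers, by induction on its length. Length one is clear. Let $a',b'$ be the restrictions of $a,b$ to even indices and $a'',b''$ those to odd indices. The entries with $i\equiv j\pmod2$ form the direct sum of two matrices of the same kind on shorter intervals, built from $a'$ and $b'$. Its norm is at most $|a'||b'|$. The other entries form a block with $i$ even and $j$ odd, together with its transpose. Each product $a_sb_d$ occurs at most once in this block, so this part has norm at most $|a''||b''|$. Finally $|a'||b'|+|a''||b''|\leq|a||b|$.\eop

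Next we show that shifting only one of the sequences by a vector of length $O(\sqrt r)$ has no effect, even if the shift depends on the other sequence. Define the seminorms
\begin{equation*}
L(a)=\sup_{|b|\leq1}\|T(a,b)\|_p,\qquad L'(b)=\sup_{|a|\leq1}\|T(a,b)\|_p.
\end{equation*}

\begin{lemma}\label{width}
Let $3\leq p\leq\infty$. Let $u_s,v_d$ be independent centred vectors which are either uniformly bounded or standard Gaussian. Their laws may depend on $N$. Then $\E L(u)+\E L'(v)=o(r^{-1/2})$.
\end{lemma}

\textit{Proof.} We prove for $T_0$ and $p=\infty$ that
\begin{equation}\label{gain}
\E L(\sigma)+\E L'(\sigma)\leq CN^{-1/4-1/100}.
\end{equation}
For $p=2$ both $L(\sigma)$ and $L'(\sigma)$ are at most $\sqrt{2/N}$. So (\ref{gain}) and (\ref{interp}) give the bound $Cr^{-1/2}N^{-1/300}$ for $p\geq3$. The lemma then follows from (\ref{svd}) and (C), which cost a factor $C\sqrt{\log N}$.

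\emph{Step 1.} For $\tau=\pm1$, $\mathcal D\subseteq\{1,\ldots,N\}^2$ and $w,z\in\R^N$ put
\begin{equation*}
V(w,z)=\bigg(\sum_l\Big(\sum_{(i,j)\in\mathcal D,\ i-\tau j=l}\sigma_{i+\tau j}w_iz_j\Big)^2\bigg)^{1/2}.
\end{equation*}
Split $T_0$ into its two triangular parts and apply the Cauchy--Schwarz inequality. Then (\ref{gain}) reduces to
\begin{equation}\label{V}
\E\sup_{|w|,|z|\leq1}V(w,z)\leq CN^{1/4-1/100},
\end{equation}
with $\tau=1$ for $L$ and $\tau=-1$ for $L'$.

The function $V$ is a seminorm in each argument, and it is bounded by $|z|\sum|w_i|$ and by $|w|\sum|z_j|$. Put $\alpha=N^{-1/5}$. Deleting the coordinates of modulus above $\alpha$ changes $V$ by at most $2/\alpha$. As $\alpha^2N\geq1$, the extreme points of $\{|w|\leq1,\max|w_i|\leq\alpha\}$ are unit vectors. Thus we may assume that $w,z$ are unit vectors with coordinates bounded by $\alpha$.

Define a symmetric matrix $A$, indexed by $\{1,\ldots,N\}^2$, by
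\begin{equation*}
A_{(i,j),(i+h,j-\tau h)}=\sigma_{i+\tau j-h}\,\sigma_{i+\tau j+h}
\end{equation*}
if $h\neq0$ and both $(i,j-\tau h)$ and $(i+h,j)$ lie in $\mathcal D$. All other entries are zero. Expanding the square gives
\begin{equation}\label{VA}
V(w,z)^2\leq1+\langle w\otimes z,A(w\otimes z)\rangle.
\end{equation}

\emph{Step 2.} Let $k\geq1$. A \emph{configuration} is a point $\omega=(i_1,\ldots,i_k,j_1,\ldots,j_k)$ of $\{1,\ldots,N\}^{2k}$. Its \emph{centres} are the $k^2$ numbers $c_{\mu\nu}=i_\mu+\tau j_\nu$, and it is \emph{generic} if they are distinct. Let $\Pi$ be the coordinate projection onto the generic configurations. Put $\mathbf A=\sum_{\mu,\nu}A^{\mu\nu}$, where $A^{\mu\nu}$ acts as $A$ on $(i_\mu,j_\nu)$ and as the identity on the other coordinates. With $n=2\lceil k\log N\rceil$ we claim
\begin{equation}\label{kik}
\E\|\Pi\mathbf A\Pi\|_\infty\leq C\big(k\sqrt{Nn}+k^2n^{3/2}\big).
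\end{equation}

Consider the graph whose vertices are the pairs $(\omega,S)$ with $\omega$ generic and $S$ a set of at most $n$ integers in $[-2N,2N]$. Each nonzero entry of $\Pi\mathbf A\Pi$ defines a move $(\mu,\nu,h)$. It replaces $(i_\mu,j_\nu)$ by $(i_\mu+h,j_\nu-\tau h)$, and $S$ by its symmetric difference with $\{c_{\mu\nu}\pm h\}$. The move preserves $c_{\mu\nu}$ and is reversed by $(\mu,\nu,-h)$. These moves are the edges. Now $\E\Tr(\Pi\mathbf A\Pi)^n$ counts the closed walks of length $n$ starting at a vertex $(\omega,\emptyset)$. There are at most $N^{2k}\leq e^n$ such vertices. Hence it suffices to bound the norm of the adjacency matrix by the right-hand side of (\ref{kik}).

At most $2k^2n$ edges at a vertex preserve $|S|$, because one of $c_{\mu\nu}\pm h$ must lie in $S$. Every other edge joins a lower vertex to an upper vertex with two more elements. Call a two-element subset of $S$ \emph{active} at $(\omega,S)$ if its midpoint is a centre of $\omega$. A downward edge removes an active pair. By genericity each active pair belongs to at most two downward edges. Call an edge \emph{clean} if its pair is disjoint from all other active pairs of its upper vertex.

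A vertex has at most $n$ clean downward edges and at most $k^2N$ upward edges. It has at most $n^2$ downward edges in total. If the upward move $(\mu,\nu,h)$ from $(\omega,S)$ is not clean, then
\begin{equation*}
c_{\mu\nu}\pm h+s=2\big(c_{\mu'\nu'}+(\mathbf 1_{\mu'=\mu}-\mathbf 1_{\nu'=\nu})h\big)
\end{equation*}
for some $s\in S$, some $\mu',\nu'$ and some sign, the centres being those of $\omega$. The coefficient of $h$ in this equation is odd, so the other data determine $h$. Thus at most $2k^4n$ upward edges at a vertex are not clean. A zero-one matrix with row sums at most $d$ and column sums at most $d'$ has norm at most $\sqrt{dd'}$. The adjacency matrix therefore has norm at most
\begin{equation*}
2k^2n+2\sqrt{k^2Nn}+2\sqrt{2k^4n^3},
\end{equation*}
which proves (\ref{kik}). For $k=1$ every configuration is generic, so $\E\|A\|_\infty\leq C\sqrt{N\log N}$.

\emph{Step 3.} Let $\chi=w^{\otimes k}\otimes z^{\otimes k}$. Then $\langle\chi,\mathbf A\chi\rangle=k^2\langle w\otimes z,A(w\otimes z)\rangle$. Further, $|(1-\Pi)\chi|^2$ is the probability that two centres coincide when the coordinates are drawn independently with weights $w_i^2$ and $z_j^2$. This is at most $k^4\alpha^2$. Since $\|\mathbf A\|_\infty\leq k^2\|A\|_\infty$, we obtain from (\ref{VA})
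\begin{equation*}
V(w,z)^2\leq1+k^{-2}\|\Pi\mathbf A\Pi\|_\infty+2k^2\alpha\|A\|_\infty.
\end{equation*}
The right-hand side does not depend on $w,z$. For $k=\lceil N^{1/20}\rceil$ its mean is at most $CN^{1/2-1/40}\sqrt{\log N}$. This gives (\ref{V}).\eop

Put $\rho(\theta)=\theta+1/\theta$ for $\theta\geq1$ and $\rho(\theta)=2$ for $\theta\leq1$. Thus $\rho(I(t))=t$.

\begin{lemma}\label{fock}
Let $u_s,v_d$ be independent, centred and uniformly bounded. Their laws may depend on $N$, but their covariance matrices are assumed to converge uniformly to the identity. Let $Y=T(u,v)$.
\begin{itemize}
\item[(a)] For $R,\varepsilon>0$ there is $c>0$ such that for large $N$ and every deterministic symmetric $Z$ with $\Tr Z^2\leq R$,
\begin{equation*}
\PP\big(\lambda_1(Y+Z)\geq\rho(\lambda_1(Z))+\varepsilon\big)\leq e^{-c\sqrt N}.
\end{equation*}
\item[(b)] For fixed $k$ we have $\sup_{|w|=1}\E(\langle w,Y^kw\rangle-m_k)^2\to0$.
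\end{itemize}
\end{lemma}

\textit{Proof.} In this proof $\|\cdot\|$ is the $L^2$-norm of a scalar or $\R^N$-valued random variable, and $(\cdot,\cdot)$ is the corresponding inner product. Let $E_s$ and $E'_d$ denote averaging over $u_s$ and $v_d$. Put
\begin{equation*}
Q_s=1-E_s,\quad Q'_d=1-E'_d,\quad E_{ij}=E_{i+j}E'_{|i-j|},\quad Q_{ij}=Q_{i+j}Q'_{|i-j|}.
\end{equation*}
These are commuting orthogonal projections. A random variable has \emph{degree} at most $P$ if it is a sum of functions of at most $P$ of the inputs. Equivalently, it lies in the spectral subspace where $\sum Q_s+\sum Q'_d\leq P$. For such $\phi$ and every $i$,
\begin{equation}\label{deg}
\sum_j\|(1-E_{ij})\phi\|^2\leq2P\|\phi\|^2,\qquad\sum_{j,k}\|Q_{jk}\phi\|^2\leq2P^2\|\phi\|^2.
\end{equation}
Let $\mathcal H_P$ be the space of $\R^N$-valued variables of degree at most $P$, where $1\leq P\leq\sqrt N$, and put $\eta=P/\sqrt N$. With $y_{ij}=\sqrt NY_{ij}$ define
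\begin{equation*}
(\ell\psi)_i=N^{-1/2}\sum_jy_{ij}E_{ij}\psi_j,\qquad\textnormal{so that}\quad(\ell^*\psi)_j=N^{-1/2}\sum_iE_{ij}(y_{ij}\psi_i).
\end{equation*}
Since $E_{ij}y_{ij}E_{ij}=0$, multiplication by $Y$ equals $\ell+\ell^*+Y^0$, where $Y^0$ has the operator entries $N^{-1/2}(1-E_{ij})y_{ij}(1-E_{ij})$. All these operators raise the degree by at most two. For $\psi,\psi'\in\mathcal H_P$, scalar $\phi$ of degree at most $P$ and a unit vector $w\in\R^N$ we claim
\begin{align}
|(\psi',Y^0\psi)|&\leq C\eta\|\psi'\|\|\psi\|,\label{F1}\\
\|\ell^*(\phi w)\|&\leq C\eta\|\phi\|,\label{F2}\\
\big|\|\ell\psi\|^2-\|\psi\|^2\big|&\leq(C\eta^2+o(1))\|\psi\|^2.\label{F3}
\end{align}
The first follows from (\ref{deg}) and the Cauchy--Schwarz inequality. So does the second, because $y_{ij}$ is centred in each of its two variables and hence $E_{ij}(y_{ij}\phi)=E_{ij}(y_{ij}Q_{ij}\phi)$. For the third write
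\begin{equation*}
N\|\ell\psi\|^2=\sum_{i,j,k}\E\big[y_{ij}y_{ik}(E_{ij}\psi_j)(E_{ik}\psi_k)\big].
\end{equation*}
A term with $j=k$ equals $(1+o(1))\|E_{ij}\psi_j\|^2$. By (\ref{deg}) these terms sum to $(1+o(1))N\|\psi\|^2$. If $|i-j|\neq|i-k|$, then $y_{ij}$ and $y_{ik}$ involve four different inputs. By centring we may replace $\psi_j$ with $Q_{ik}\psi_j$ and $\psi_k$ with $Q_{ij}\psi_k$. The modulus of the term is thus at most $C\|Q_{ik}\psi_j\|\|Q_{ij}\psi_k\|$, and these bounds sum to at most $CP^2\|\psi\|^2$. In the remaining case $k=2i-j\neq j$, centring in $u$ alone gives the bound $C\|Q_{i+k}\psi_j\|\|Q_{i+j}\psi_k\|$. These bounds sum to at most $CP\|\psi\|^2$. This proves (\ref{F3}).

(a) Let $\theta=\max(1,\lambda_1(Z))$, and let $\Pi$ project onto the eigenvectors of $Z$ with eigenvalue above $\varepsilon/4$. Then $Z\leq\theta\Pi+\varepsilon/4$, and $\Pi$ has rank at most $16R/\varepsilon^2$. Take $\psi\in\mathcal H_P$ of norm one and put $z=\|(1-\Pi)\psi\|$. By (\ref{F2}) and (\ref{F3}),
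\begin{equation*}
(\psi,\ell\psi)=((1-\Pi)\psi,\ell\psi)+(\ell^*\Pi\psi,\psi)\leq z+O(\eta)+o(1).
\end{equation*}
Choose $P=\lfloor\eta_0\sqrt N\rfloor$ with $\eta_0$ small in terms of $R$ and $\varepsilon$, and put $B=3+\sqrt R$. For large $N$ we get
\begin{equation*}
-B\leq(\psi,(Y+Z)\psi)\leq2z+\theta(1-z^2)+\varepsilon/2\leq\rho(\theta)+\varepsilon/2.
\end{equation*}
Let $k=2\lfloor P/4\rfloor$. The first $k$ powers of $Y+Z+B$ map constant vectors into $\mathcal H_P$. On such vectors they agree with the powers of the compression to $\mathcal H_P$. Hence
\begin{equation*}
\E\Tr(Y+Z+B)^k\leq N(\rho(\theta)+B+\varepsilon/2)^k,
\end{equation*}
and Markov's inequality proves (a).

(b) On variables of bounded degree, (\ref{F1}) and (\ref{F3}) give $Y^0=o(1)$ and $\ell^*\ell=1+o(1)$ in norm. Also $\ell^*w=0$. Therefore $Y^kw=\sum_{j=0}^kc_{k,j}\ell^jw+o(1)$ in $L^2$, where $c_{k,j}$ counts the nonnegative paths from $0$ to $j$ with $k$ steps $\pm1$. In particular $c_{k,0}=m_k$. For $j\geq1$ the variable $\phi=\langle w,\ell^jw\rangle$ satisfies $\|\phi\|^2=(\ell^*(\phi w),\ell^{j-1}w)=o(1)\|\phi\|$ by (\ref{F2}). All estimates are uniform in $w$.\eop

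We always have $\|Y\|_\infty\leq C\sqrt N$. Part (a) with $Z=0$ and $\pm F$, and part (b) with coordinate vectors, show
\begin{equation}\label{typ}
\PP(\|Y\|_\infty\geq2+\varepsilon)\leq2e^{-c(\varepsilon)\sqrt N},\qquad\tr Y^k\to m_k\textnormal{ in }L^2.
\end{equation}

\section{Proof of Theorem \ref{T3}}

Let $p\in\{3,4,\ldots,\infty\}$, let $p'$ be the conjugate exponent, and write $Y=Y_N=T(u,v)$. We begin with a single linear functional of $Y$.

\begin{lemma}\label{lin}
For $0<\eta<1$, $t>0$ and every deterministic symmetric $H$ with $\|H\|_{p'}\leq1$,
\begin{equation*}
\PP(\tr(HY)\geq t)\leq C(\eta)\exp\Big(-\frac{(1-\eta)\,t\,r}{2^{1/p}G\beta}\Big).
\end{equation*}
\end{lemma}

\textit{Proof.} Write $\tr(HT(a,b))=\langle a,Bb\rangle$. By Lemma \ref{sharp} the operator norm of $B$ is at most $2^{1/p}\beta/r$. Since $p'\leq2$, we also have $\Tr BB^T\leq2N^{-3}\Tr H^2\leq2N^{-3+2/p'}=2/r^2$. Let $g$ be an independent standard Gaussian vector. Using the assumption on $\xi$ twice,
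\begin{equation*}
\E e^{\lambda\langle u,Bv\rangle}\leq\E e^{\sqrt G\lambda\langle g,Bv\rangle}\leq\E e^{G^2\lambda^2|B^Tg|^2/2}=\det(1-G^2\lambda^2BB^T)^{-1/2}.
\end{equation*}
For $\lambda=(1-\eta)r/(2^{1/p}G\beta)$ this is at most $C(\eta)$. Apply Markov's inequality.\eop

For $R\geq1$ put $\mathcal Z_R=\{T(a,b):|a|^2,|b|^2\leq Rr\}$. By Lemma \ref{sharp},
\begin{equation}\label{Z}
\|Z\|_p\leq2R,\qquad\|Z\|_2\leq2Rr/N\qquad\textnormal{for }Z\in\mathcal Z_R.
\end{equation}

\begin{lemma}\label{net}
For fixed $R$ and $\varepsilon$ the set $\mathcal Z_R$ contains an $\varepsilon$-net $\mathcal N$ for $\|\cdot\|_p$ with $\log|\mathcal N|=o(r)$.
\end{lemma}

\textit{Proof.} Put $\varrho=\sqrt{Rr}$. By (S) and Lemma \ref{width}, the balls of radius $\varrho$ contain $\varepsilon/(2\varrho)$-nets for $L$ and $L'$ with $\exp(\varrho^4o(1/r))=e^{o(r)}$ points. On these balls
\begin{equation*}
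\|T(a,b)-T(a',b')\|_p\leq\varrho L(a-a')+\varrho L'(b-b'),
\end{equation*}
so the pairs of net points give the required net.\eop

\begin{lemma}\label{dec}
Let $\Psi\geq0$ be a convex function on the symmetric matrices. Put $\Phi(a,b)=\Psi(T(a,b))+\sqrt r(L(a)+L'(b))$ and assume $\E\Phi(u,v)\leq\varepsilon/4$. Then outside an event of probability $4e^{-cRr}$,
\begin{equation*}
Y=\bar Y+Z+\Delta\quad\textnormal{with}\quad\Psi(\bar Y)\leq\varepsilon,\quad Z\in\mathcal Z_R,\quad\|\Delta\|_p\leq\varepsilon\sqrt R.
\end{equation*}
Here $c$ depends only on the law of $\xi$.
\end{lemma}

\textit{Proof.} The function $\Phi$ is convex in each argument. The closed convex set $\{b:\E\Phi(u,b)\leq\varepsilon/2\}$ contains $v$ with probability at least $1/2$. Let $\bar v$ be its point nearest to $v$. Given $v$, the closed convex set $\{a:\Phi(a,\bar v)\leq\varepsilon\}$ contains $u$ with probability at least $1/2$. Let $\bar u$ be its point nearest to $u$. By (T), both $a=u-\bar u$ and $b=v-\bar v$ have length at most $\sqrt{Rr}$ outside an event of probability $4e^{-cRr}$. Take $\bar Y=T(\bar u,\bar v)$, $Z=T(a,b)$ and $\Delta=T(\bar u,b)+T(a,\bar v)$.\eop

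By (\ref{typ}) and Lemma \ref{width} we may take $\Psi=\|\cdot\|_p$ with a large constant $\varepsilon$. This gives
\begin{equation}\label{tight}
\PP(\|Y\|_p>CR)\leq4e^{-cRr}\quad(R\geq1),\qquad(\E\|Y\|_p^n)^{1/n}\leq Cn/r\quad(n\geq r),
\end{equation}
the second bound following from the first by integration.

We also need an elementary estimate. Suppose $\|A\|_\infty\leq3$, $\|S\|_K\leq R$ and $\|S\|_2\leq1$. By H\"older's inequality a word in $A$ and $S$ with $j$ factors $S$, $1\leq j<K$, has normalized trace at most $C\|S\|_{K-1}^j$ in modulus. Interpolating between the exponents $2$ and $K$ gives
\begin{equation}\label{mixed}
|\tr(A+S)^K-\tr A^K-\tr S^K|\leq C(K,R)\|S\|_2^{c(K)}.
\end{equation}

\subsection*{Upper bounds for the probabilities}

Fix a large $R$, then a small $\varepsilon$, and let $\mathcal N$ be the net of Lemma \ref{net}. Suppose that $\Psi\geq0$ is convex and $\E\Psi(Y)\to0$. By Lemma \ref{width} we can apply Lemma \ref{dec} with $\varepsilon/\sqrt R$ in place of $\varepsilon$. So for large $N$, outside an event of probability $4e^{-cRr}$,
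\begin{equation}\label{split}
Y=\bar Y+Z+\Delta,\qquad\Psi(\bar Y)\leq\varepsilon,\quad Z\in\mathcal N,\quad\|\Delta\|_p\leq2\varepsilon.
\end{equation}

First let $p=\infty$. For $Z\in\mathcal N$ choose a unit eigenvector $w_Z$ belonging to $\lambda_1(Z)$, and put
\begin{equation*}
\Psi(A)=\max_{Z\in\mathcal N}\max\big\{\lambda_1(A+Z)-\rho(\lambda_1(Z)),\ |\langle w_Z,Aw_Z\rangle|\big\}.
\end{equation*}
By (\ref{Z}) we have $\Tr Z^2\leq4R^2$. Lemma \ref{fock}(a), Lemma \ref{lin} with $H=\pm Nw_Zw_Z^T$ and a union bound show $\PP(\Psi(Y)>\eta)\leq e^{-c(\eta)\sqrt N}$ for every $\eta>0$ and large $N$. As $\Psi(Y)\leq C\sqrt N$, we get $\E\Psi(Y)\to0$. Now (\ref{split}) implies
\begin{equation*}
\lambda_1(Y)\leq\rho(\lambda_1(Z))+3\varepsilon,\qquad\lambda_1(Z)\leq\langle w_Z,Yw_Z\rangle+3\varepsilon.
\end{equation*}
Let $1<\theta<I(t)$. If $\varepsilon$ is small enough, then $\lambda_1(Y)\geq t$ forces $\langle w_Z,Yw_Z\rangle\geq\theta$. By Lemma \ref{lin} and another union bound,
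\begin{equation*}
\PP(\lambda_1(Y)\geq t)\leq4e^{-cRr}+\exp\big(-\theta r/(G\beta)+o(r)\big).
\end{equation*}
Letting $R\to\infty$ and $\theta\to I(t)$ proves the left inequality in (\ref{eig}).

Now let $p=K$. For $Z\in\mathcal N$ choose a symmetric $H_Z$ with $\|H_Z\|_{p'}\leq1$ and $\tr(H_ZZ)=\|Z\|_K$. Take $B$ so large that $\pm x^K+Bx^2$ are convex on $[-3,3]$, and extend them linearly to convex functions $\varphi_\pm$ on $\R$. Put
\begin{equation*}
\Psi(A)=\max\Big\{\|A\|_\infty-2,\ \max_\pm\big(\tr\varphi_\pm(A)\mp m_K-B\big),\ \max_{Z\in\mathcal N}|\tr(H_ZA)|\Big\}.
\end{equation*}
This is convex, and $\E\Psi(Y)\to0$ by (\ref{typ}) and Lemma \ref{lin}.

One input changes $\tr Y^2$ by $O(1/N)$. By the bounded differences inequality, $\tr Y^2\geq1-\varepsilon$ outside an event of probability $e^{-c\varepsilon^2N}$, which is negligible since $r=o(N)$. In (\ref{split}) we have $\|Z+\Delta\|_2\leq3\varepsilon$ for large $N$, by (\ref{Z}). Hence $\tr\bar Y^2\geq1-8\varepsilon$, and $\Psi(\bar Y)\leq\varepsilon$ yields $|\tr\bar Y^K-m_K|\leq(1+8B)\varepsilon$. By (\ref{mixed}),
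\begin{equation}\label{trace}
|\tr Y^K-m_K-\tr Z^K|\leq C(K,R)\varepsilon^{c(K)}.
\end{equation}
Let $0<\theta<\delta^{1/K}$. If $\varepsilon$ is small enough, then $|\tr Y^K-m_K|\geq\delta$ and (\ref{trace}) force $\tr(H_ZY)\geq\|Z\|_K-3\varepsilon\geq\theta$. Therefore
\begin{equation*}
\PP(|\tr Y^K-m_K|\geq\delta)\leq5e^{-cRr}+\exp\big(-\theta r/(2^{1/K}G\beta)+o(r)\big).
\end{equation*}
This proves the left inequality in (\ref{mom}), also for the two-sided event.

\subsection*{Lower bounds for the probabilities}

Let $n=N^{9/10}$, so that $r=o(n)$. Put
\begin{equation*}
\alpha_s=e^{-(s-N)^2/2n^2}\mathbf 1_{s\textnormal{ even}},\qquad\gamma_d=e^{-d^2/2n^2}\mathbf 1_{d\textnormal{ even}},\qquad z_i=e^{-(i-N/2)^2/n^2}.
\end{equation*}
Then $\alpha_{i+j}\gamma_{|i-j|}=z_iz_j$ if $i\equiv j\pmod2$, and it vanishes otherwise. This matrix has rank two. Its nonzero eigenvalues are the sums of $z_i^2$ over even and over odd $i$, and both are asymptotic to $n\sqrt{\pi/8}$. So is $|\alpha||\gamma|$, because $|\alpha|^2\sim n\sqrt\pi/2$ and $|\gamma|^2\sim n\sqrt\pi/4$.

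Choose unit vectors $e,e'$ with $\langle e,Fe'\rangle=\beta$, fix $J>0$, and set
\begin{equation*}
a_s=\sqrt{Jr}\,\frac{\alpha_s}{|\alpha|}e,\qquad b_d=\sqrt{Jr}\,\frac{\gamma_d}{|\gamma|}e'.
\end{equation*}
These vectors tend to zero uniformly. The matrix $Z=T(a,b)$ has rank two, and both nonzero eigenvalues are $(1+o(1))\beta JN^{1/p}$.

Let $\tilde\PP$ have the density $\prod_s(1+\langle a_s,u_s\rangle)\prod_d(1+\langle b_d,v_d\rangle)$ with respect to $\PP$. Under $\tilde\PP$ the inputs are independent, their means are $a_s$ and $b_d$, and their covariances tend uniformly to the identity. The logarithm of the density has mean $(1+o(1))(|a|^2+|b|^2)/2=(J+o(1))r$ and variance $O(r)$ under $\tilde\PP$. By Chebyshev's inequality,
\begin{equation}\label{tilt}
\tilde\PP(\mathcal E_N)\to1\quad\textnormal{implies}\quad\PP(\mathcal E_N)\geq e^{-(J+o(1))r}.
\end{equation}
Write $Y=Y'+Z+\Delta$ with $Y'=T(u-a,v-b)$. Under $\tilde\PP$, Lemma \ref{fock} applies to $Y'$, and $\|\Delta\|_p\to0$ in probability by Lemma \ref{width}.

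For $p=K$, (\ref{typ}) and (\ref{mixed}) give $\tr Y^K\to m_K+2(\beta J)^K$ in $\tilde\PP$-probability. Applying (\ref{tilt}) with any $J>(\delta/2)^{1/K}/\beta$ proves the right inequality in (\ref{mom}).

For $p=\infty$ let $J>I(t)/\beta$, and choose $t'>t$ and $\theta$ with $I(t')<\theta<\beta J$. For large $N$ we have $Z\geq\theta ww^T$ with a deterministic unit vector $w$. By (\ref{typ}) and Lemma \ref{fock}(b),
\begin{equation*}
h=\langle w,(t'-Y')^{-1}w\rangle\to\sum_{k\geq0}m_k(t')^{-k-1}=1/I(t')
\end{equation*}
in $\tilde\PP$-probability. At the vector $(t'-Y')^{-1}w$ the quadratic form of $Y'+\theta ww^T-t'$ equals $\theta h^2-h$, whose limit is positive. Hence $\tilde\PP(\lambda_1(Y)\geq t)\to1$. Now (\ref{tilt}) proves the right inequality in (\ref{eig}), and Theorem \ref{T3} follows.

\section{Proof of Theorems \ref{T1} and \ref{T2}}

We start with (\ref{low}). The function $f$ is continuous almost everywhere and positive on a set of positive measure. So $f\geq\gamma>0$ on some square $[y_1,y_1+2\eta]\times[y_2,y_2+2\eta]$. Choose an integer $l\geq1$ with $1/(q^l-1)\leq\eta$. Apply Lemma \ref{couple} independently to $(M_{ln,1})_n$ and $(M_{ln,2})_n$, obtaining variables $U_{n,1}$ and $U_{n,2}$. Put $m=\lceil t\sqrt N/\gamma\rceil$. Then $lm\leq N$ if $c$ is small.

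With probability at least $\eta^{3m}$ we have $U_{n,1}\in[y_1,y_1+\eta]$ for $2\leq n\leq2m$ and $U_{n,2}\in[y_2,y_2+\eta]$ for $0\leq n<m$. On this event all entries of $X_N$ with $i,j\in\{l,2l,\ldots,ml\}$ are at least $\gamma/\sqrt N$. Thus $\lambda_1(X_N)\geq\gamma m/\sqrt N\geq t$, which proves (\ref{low}). The bound for even moments follows with $t=((m_K+\delta)N)^{1/K}$.

For the remaining statements let $a\prec\kappa$ and $b\prec\kappa'$ be independent real sequences. Replace them one after the other by multiples of signs and use (\ref{tight}). This gives
\begin{equation}\label{dom}
(\E\|T_0(a,b)\|_p^n)^{1/n}\leq C\kappa\kappa'n/r\qquad(n\geq r).
\end{equation}

Let $f$ have an absolutely convergent Fourier series. As its marginals vanish, $f$ is almost everywhere a combination with summable coefficients of products $g(j_1x_1)g'(j_2x_2)$. Here $j_1,j_2\geq1$, and each of $g,g'$ is $\cos(2\pi\,\cdot)$ or $\sin(2\pi\,\cdot)$. The point $(j_1x_1,j_2x_2)$ is again uniform modulo $1$. So Lemma \ref{couple}, (\ref{dom}) and Minkowski's inequality give $(\E\|X_N\|_\infty^n)^{1/n}\leq Cn/\sqrt N$ for $n\geq\sqrt N$. Markov's inequality with $n=t\sqrt N/(eC)$ completes the proof of Theorem \ref{T1}.

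For Theorem \ref{T2} put $D=2G$ and $\phi(x)=\sqrt2(\cos(2\pi jx),\sin(2\pi jx))_{1\leq j\leq G}$. Then $f(x_1,x_2)=\langle\phi(x_1),F\phi(x_2)\rangle$, where $F$ has Hilbert--Schmidt norm $1$ and operator norm $\beta$. For uniform $U$ we have
\begin{equation*}
\E e^{\lambda\sqrt2\cos(2\pi U)}=\sum_{k\geq0}\frac{(\lambda^2/2)^k}{(k!)^2}\leq e^{\lambda^2/2}.
\end{equation*}
H\"older's inequality over the $G$ frequencies shows that $\xi=\phi(U)$ satisfies the assumptions of Theorem \ref{T3}.

Apply Lemma \ref{couple} independently to the two sequences. Put $u_s=\phi(U_{s,1})$, $v_d=\phi(U_{d,2})$, $\hat u_s=\phi(M_{s,1}x_1)$ and $\hat v_d=\phi(M_{d,2}x_2)$. Then
\begin{equation*}
X_N-Y_N=T(\hat u-u,\hat v)+T(u,\hat v-v).
\end{equation*}
Given $\kappa>0$, choose $n_0$ such that $M_{n,i}/M_{n+1,i}\leq\kappa$ for $n\geq n_0$ and $i=1,2$. The terms of $\hat u-u$ and $\hat v-v$ with index below $n_0$ contribute $O(n_0/\sqrt N)$ to the operator norm. To the others we apply (\ref{svd}), Lemma \ref{couple} and (\ref{dom}) with $n=r$. For large $N$ we obtain $\PP(\|X_N-Y_N\|_p\geq\varepsilon)\leq(C\kappa/\varepsilon)^r$. Since $\kappa$ is arbitrary,
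\begin{equation*}
r^{-1}\log\PP(\|X_N-Y_N\|_p\geq\varepsilon)\to-\infty\qquad\textnormal{for every }\varepsilon>0.
\end{equation*}
As $I$ is continuous, this transfers (\ref{eig}) from $Y_N$ to $X_N$. For (\ref{mom}) and its two-sided version we use in addition the first bound in (\ref{tight}) with large $R$, and the inequality
\begin{equation*}
|\tr A^K-\tr B^K|\leq K\|A-B\|_K\max(\|A\|_K,\|B\|_K)^{K-1}.
\end{equation*}
This proves Theorem \ref{T2}.

\section{Examples}

\subsection{Superlacunary sequences}

Let both sequences be superlacunary, for instance $M_{n,1}=M_{n,2}=(n+1)!$. For $f=2\cos(2\pi x_1)\cos(2\pi x_2)$ we have $G=\beta=1$. Hence, for $t>2$, $\delta>0$ and $K\geq3$,
\begin{equation}\label{exact}
\begin{aligned}
\lim_{N\to\infty}N^{-1/2}\log\PP(\lambda_1(X_N)\geq t)&=-\frac{t+\sqrt{t^2-4}}2,\\
\lim_{N\to\infty}N^{-1/2-1/K}\log\PP(\tr X_N^K\geq m_K+\delta)&=-(\delta/2)^{1/K}.
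\end{aligned}
\end{equation}
The first rate tends to $1$ as $t\downarrow2$, so even a small outlier has a fixed minimal cost. For $f=\sqrt2\cos(2\pi(x_1+x_2))$ we have $G=1$ and $\beta=1/\sqrt2$, and both rates are multiplied by $\sqrt2$. Thus the rates depend on $f$, although the limiting spectral distribution does not.

\subsection{The sequence $2^n$}

Let $M_{n,1}=M_{n,2}=2^n$. If $f=g(x_1)g(x_2)$ with $g=1$ on $[0,1/2)$ and $g=-1$ on $[1/2,1)$, then the inputs are independent signs. This is the product of Hankel and Toeplitz matrices studied in \cite{BM}. Theorem \ref{T3} with $D=G=\beta=1$ shows that it satisfies (\ref{exact}).

For $f=2\cos(2\pi x_1)\cos(2\pi x_2)$ the first formula in (\ref{exact}) fails. Let $m=\lceil t\sqrt N/2.19\rceil$ and condition on the event $\{x_1<2^{-2m},\ x_2<2^{-m}\}$, which has probability $8^{-m}$. The variables $x_1,x_2$ remain independent. The conditional mean of $\cos(2\pi2^sx_1)$ is $1-O(4^{s-2m})$ for $s<2m$ and $0$ for $s\geq2m$. The same holds for $x_2$ with $m$ in place of $2m$.

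Let $w$ be the normalized indicator vector of $\{1,\ldots,\lfloor5m/4\rfloor\}$. The set of $(y,z)\in[0,5/4]^2$ with $y+z<2$ and $|y-z|<1$ has area $11/8$. So $\langle w,X_Nw\rangle$ has conditional mean $(2.2+o(1))m/\sqrt N$, and it never exceeds $2.5m/\sqrt N$. It is therefore at least $2.19m/\sqrt N\geq t$ with conditional probability bounded away from zero. Consequently
\begin{equation*}
\limsup_{N\to\infty}\frac{-\log\PP(\lambda_1(X_N)\geq t)}{\sqrt N}\leq\frac{3\log2}{2.19}\,t<0.95\,t,
\end{equation*}
while $I(t)>0.95\,t$ for $t\geq5$. Hence the superlacunarity in Theorem \ref{T2} cannot be replaced by (\ref{gap}), even for $G=1$.

\end{document}
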